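# Multivariate Local Polynomial Bandwidth Selection: Design-Dependent Bias and Minimax Rates

Claude

*Autonomous unpublished manuscript*

Gu, Li and Yang (2015) give the leading bias of every component of a multivariate local polynomial estimator and propose plug-in bandwidths based on it. When the order $p$ of the fit and the order of the estimated derivative differ by an even number, this bias involves the design density. We determine how accurately the optimal bandwidth vector can then be learned, for an interior integrated criterion with a unique nondegenerate minimizer. Let the regression function and the design density of $d$ covariates have Hölder smoothness $s>p+2$ and $t>1$, and suppose that they and the variance function have smoothness at least $d/4$. The minimax relative error has exact order $n^{-\rho}$, where

$$\rho=\min\Big\{\frac12,\ \frac{4(s-p-2)}{4s+d},\ \frac{4(t-1)}{4t+d},\ \frac{s+t-p-3}{2s}\Big\}.$$

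The last exponent rules out uniform root-$n$ selection when $t<p+3$, however large $s$ is and even if the design density is known. For smooth compactly supported kernels, this impossibility extends to the minimizer of the exact conditional risk among bandwidths of the optimal order.

**Keywords** Bandwidth selection; Leading bias; Local polynomial method; Minimax lower bound.

**JEL Classification** C14.

## 1. INTRODUCTION

A local polynomial fit of order $p$ estimates a regression function $m$ together with its derivatives $D^km$, $|k|\le p$. If $p-|k|$ is even, the first term of the interior bias vanishes, and the next involves the gradient of the design density $f$. Fan et al. (1996) found this term for one covariate. Gu, Li and Yang (2015), hereafter GLY, found it in every dimension. They define optimal bandwidths $h_l^o$ by minimizing the leading integrated mean squared error, and note that plug-in rules can achieve $\hat h_l/h_l^o\to1$ in probability. We ask how far this consistency statement can be improved.

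For density estimation, Hall and Marron (1991) showed that no bandwidth selector has relative error of smaller order than $n^{-1/2}$, and that rough densities force slower rates. Fan and Marron (1992) found the best constant. That problem is tied to the estimation of integrated squared derivatives, studied by Bickel and Ritov (1988) and Birgé and Massart (1995). In regression, Ruppert et al. (1995) analyzed plug-in rules for fits whose leading bias is free of $f$, and Huang and Fan (1999) obtained root-$n$ estimators of the associated quadratic functionals. Racine and Li (2004) gave rates for cross-validation of the local constant estimator. To our knowledge, the minimax rate has not been determined for a design-dependent leading bias, even with one covariate.

In this article we prove matching lower and upper bounds with the exponent

$$\rho=\min\Big\{\frac12,\ \frac{4(s-p-2)}{4s+d},\ \frac{4(t-1)}{4t+d},\ \frac{s+t-p-3}{2s}\Big\},\tag{1.1}$$

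where $s$ and $t$ are the smoothness indices of $m$ and $f$. The bounds require a well-posed minimizer and smoothness at least $d/4$. The restriction on $s$ and $t$ is automatic for $d\le4$, and we obtain a necessary and sufficient condition on $s$ and $t$ for root-$n$ selection in every dimension.

The first three exponents in (1.1) are those suggested by the theory of quadratic functionals. The fourth comes from an interaction between $m$ and $f$. Because of it, root-$n$ selection needs $p+3$ derivatives of $f$, although the bias formula contains only one. Extra smoothness of $m$ cannot make up the deficit. This contrasts with the bilinear functionals of Robins et al. (2008), where the root-$n$ threshold depends on the average smoothness of the two functions.

Our lower bounds use the sign mixtures of Bickel and Ritov (1988) and Birgé and Massart (1995), and the two-point method for linear functionals (Donoho and Liu, 1991). The upper bound uses undersmoothed estimates from independent subsamples, as in Newey and Robins (2018). It also truncates a multiresolution expansion, an idea applied to powers of a density by Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

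## 2. THE UNIVARIATE LOCAL LINEAR SLOPE: AN ILLUSTRATIVE EXAMPLE

This section is informal. Take $d=p=k=1$, and let $\mu_j$ be the moments of the kernel. The leading bias of the slope estimator is $h^2B$, where

$$B=\frac{\mu_4}{6\mu_2}\,m'''+\frac{\mu_4-\mu_2^2}{2\mu_2}\,m''\,\frac{f'}{f}.$$

For a weight function $v$, put $\theta=\int B^2v$. The leading risk has the form $h^4\theta+V/(nh^3)$, so $h^o=\{3V/(4n\theta)\}^{1/7}$.

Expanding $B^2$ gives two squares and a cross term. The usual thresholds for root-$n$ estimation of the squares are $s\ge25/4$ and $t\ge9/4$. The cross term needs more. Let $f$ contain a ripple $N^{-t}\sin Nx$, and perturb $m$ by $\pm N^{-s}\sin Nx$. Both $f'$ and $m'''$ then contain a multiple of $\cos Nx$, so the two values of $\theta$ differ by order $N^{4-s-t}$. The data cannot determine the sign when $N^{-s}\asymp n^{-1/2}$. This leaves an error of order $n^{-(s+t-4)/(2s)}$, which exceeds $n^{-1/2}$ whenever $t<4$.

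For example, $s=7$ and $t=3$ meet both quadratic thresholds, yet the minimax relative error is $n^{-3/7}$.

## 3. THE MULTIVARIATE LOCAL POLYNOMIAL ESTIMATOR

### 3.1. The Optimal Bandwidth Vector

We observe

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.$$

**Notation 1.**

(i) We use multi-index notation, with $m_\alpha=D^\alpha m/\alpha!$, unit vectors $e_l$ and $\mathbf 1=(1,\dots,1)$. Fix $p\ge0$ and $k$ such that $p-|k|$ is nonnegative and even. Put

$$q=p+2,\qquad r=(q-|k|)/2,\qquad a=s-q,\qquad b=t-1.$$

(ii) The estimator $\hat m_k(x)$ is the coefficient of $(X_i-x)^k$ in the least squares polynomial fit of total degree $p$ with weights $\prod_lK_1\{(X_{il}-x_l)/h_l\}$. We write $K(u)=\prod_lK_1(u_l)$.

(iii) The Hölder norm $\|\cdot\|_{C^s}$ bounds all derivatives of order less than $s$, and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

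(iv) A selector is any statistic $\hat{\mathbf h}\in(0,\infty)^d$. Its relative error is $\ell(\hat{\mathbf h},\mathbf h)=\max_l|\log(\hat h_l/h_l)|$. For vectors, $\|\cdot\|$ is the maximum norm. The positive constants $c,C$ do not depend on $n$.

**Assumption 1.**

(a) *The $X_i$ are i.i.d. with density $f$ on $[0,1]^d$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, with mean zero and variance one.*

(b) *For some $s>p+2$, $t>1$ and $R>1$, each of $\|m\|_{C^s}$, $\|f\|_{C^t}$, $\|\sigma^2\|_{C^{d/4}}$, $\|1/f\|_\infty$, $\|1/\sigma^2\|_\infty$ and $E\varepsilon_1^4$ is at most $R$.*

(c) *$K_1$ is a bounded symmetric density with all moments finite. The known weight $v\in C_c^\infty((0,1)^d)$ is nonnegative and not identically zero.*

(d) *$\min(s,t)\ge d/4$.*

Let $\mathcal P(s,t,R)$ be the set of models satisfying (a) and (b). We first put the bias formula of GLY in a convenient form.

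**Lemma 1.** *The leading bias of $\hat m_k$ given by Eq. (3.37) of GLY equals $(-1)^{r+1}\sum_{|\gamma|=r}\mathbf h^{2\gamma}B_\gamma$, where*

$$B_\gamma=A_\gamma D^{k+2\gamma}m+\sum_{l:\gamma_l\ge1}A_{\gamma l}\,(D^{k+2\gamma-e_l}m)\,\partial_l\log f.\tag{3.1}$$

*The constants $A_\gamma$ and $A_{\gamma l}$ are positive and do not depend on the model.*

*Proof.* Let $\Pi$ be the projection in $L^2(K)$ onto polynomials of degree at most $p$. The cited equation says that $\mathbf h^k$ times the leading bias is the coefficient of $u^k$ in

$$\sum_{|\alpha|=p+2}\mathbf h^\alpha m_\alpha\,\Pi u^\alpha+\sum_l\sum_{|\alpha|=p+1}\mathbf h^{\alpha+e_l}m_\alpha\,(\partial_l\log f)\,\Pi\{u_l(u^\alpha-\Pi u^\alpha)\}.$$

The monic orthogonal polynomials of $K_1$ satisfy $\pi_{j+1}=u\pi_j-\beta_j\pi_{j-1}$, with $\beta_0=0$ and $\beta_j>0$ for $j\ge1$. By induction, $\pi_j$ contains exactly the powers $u^{j-2i}$, with signs $(-1)^i$.

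Put $\pi_\alpha=\prod_l\pi_{\alpha_l}(u_l)$. Then $\Pi u^\alpha=u^\alpha-\pi_\alpha$ for $|\alpha|\in\{p+1,p+2\}$, and $\Pi(u_l\pi_\alpha)=\beta_{\alpha_l}\pi_{\alpha-e_l}$ for $|\alpha|=p+1$. Collecting the coefficients of $u^k$ gives (3.1). ∎

The leading variance of $\hat m_k$ is $\lambda\sigma^2/(n\mathbf h^{\mathbf 1+2k}f)$, for a kernel constant $\lambda>0$. Define

$$\Theta_{\gamma\gamma'}=\int B_\gamma B_{\gamma'}v,\qquad V=\lambda\int\frac{\sigma^2v}{f}.$$

Write $h_l=h_ne^{z_l}$, where $h_n=n^{-1/(2q+d)}$. The leading weighted integrated mean squared error is $h_n^{4r}G(z)$, with

$$G(z)=\theta(z)+Ve^{-(\mathbf 1+2k)\cdot z},\qquad \theta(z)=\sum_{\gamma,\gamma'}\Theta_{\gamma\gamma'}e^{2(\gamma+\gamma')\cdot z}.\tag{3.2}$$

This is criterion (3.40) of GLY, divided by $\mathbf h^{2k}$ so that it measures the error of $\hat m_k$ itself.

Call $\vartheta=(\Theta,V)$, and any model $P$ producing it, *regular* if $\Theta$ is positive definite, $V>0$, and $G$ has a unique minimizer at which its Hessian is nonsingular. Denote the minimizer by $z(\vartheta)$ or $z_P$, and the corresponding bandwidth vector by $\mathbf h^o$. When $\Theta$ is positive definite and $V>0$, the function $G$ is coercive, locally uniformly in $\vartheta$. The implicit function theorem therefore shows that the regular values form an open set $\mathcal R$, on which $z(\vartheta)$ is smooth.

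For $|k|=p$, which covers the local constant estimator and the local linear slopes, every model with positive definite $\Theta$ is regular. Indeed, $G$ then has a positive definite Hessian in the variables $e^{2z_l}$; compare Li and Zhou (2005). In general it suffices that $\Theta$ be positive definite with nonnegative entries, since $G$ then has a positive definite Hessian in $z$.

Regular models exist for all $p,k,d$. Take $f=\sigma=1$ and $m(x)=N^{-q}\sum_w\cos(Nw\cdot x)$, summed over $w\in\{1,\dots,r+1\}^d$. As $N\to\infty$,

$$\Theta_{\gamma\gamma'}\to\tfrac12A_\gamma A_{\gamma'}\sum_ww^{2k+2\gamma+2\gamma'}\int v,$$

and this limit is positive definite with positive entries.

### 3.2. The Lower Bound

Fix a regular model $P_0$ with normal errors, such that $m_0,f_0,\sigma_0$ are infinitely differentiable and $f_0,\sigma_0>0$ on $[0,1]^d$. Let $\mathcal N_\delta(s,t)$ consist of the models with normal errors, $\sigma=\sigma_0$ and

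$$\|m-m_0\|_{C^s}\le\delta,\qquad\|f-f_0\|_{C^t}\le\delta.$$

We take any $\delta>0$ small enough that these models lie in some $\mathcal P(s,t,R)$ and their values of $\vartheta$ lie in a compact subset of $\mathcal R$.

**Theorem 1.** *Under Assumption 1, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat{\mathbf h}}\ \sup_{P\in\mathcal N_\delta(s,t)}P\{\ell(\hat{\mathbf h},\mathbf h^o)\ge cn^{-\rho}\}\ge\frac14.$$

*With $(s+t-p-3)/(2s)$ in place of $\rho$, this holds even for selectors that are given the true $f$.*

*Proof.* Write

$$B^z(m,f)=\sum_\gamma e^{2\gamma\cdot z}B_\gamma=L^zm+\sum_l(L_l^zm)\,\partial_l\log f,$$

so that $\theta(z)=\int B^z(m,f)^2v$. By Lemma 1, $L^z$ and $L^z_l$ are nonzero homogeneous differential operators with constant coefficients, of orders $q$ and $q-1$. Taking Fourier transforms shows that they are injective on $C_c^\infty$.

*Reduction to testing.* The derivative of $G$ in direction $\mathbf 1$ vanishes at $z_P$, so

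$$4r\,\theta_P(z_P)=(d+2|k|)V_Pe^{-(\mathbf 1+2k)\cdot z_P}.$$

Thus the value of $\log\{\theta_P(z)/V_P\}+(\mathbf 1+2k)\cdot z$ at $z=z_P$ does not depend on $P$. This function is Lipschitz in $z$ on compact sets, uniformly over $\mathcal N_\delta$. Hence, for $P,P'\in\mathcal N_\delta$,

$$\|z_P-z_{P'}\|\ge c\left|\log\frac{\theta_{P'}(z_P)}{\theta_P(z_P)}-\log\frac{V_{P'}}{V_P}\right|.\tag{3.3}$$

Suppose that every model in a finite family has its minimizer at distance at least $2\epsilon$ from $z_P$. Suppose also that the average of their sample laws is within total variation $1/4$ of the sample law under $P$. Then every selector has error at least $\epsilon$, with probability at least $1/4$, under $P$ or under one of the alternatives. We construct such a family for each exponent in (1.1).

*Choice of center.* Put $z_0=z_{P_0}$ and $O=\{v>0\}$. We may assume that $L_1^{z_0}m_0$ is not identically zero on $O$. To see this, let $E$ be the finite-dimensional space spanned by the derivatives of $m_0$ of order $q-1$, restricted to $O$. By injectivity, some $\varphi\in C_c^\infty(O)$ has $L_1^{z_0}\varphi\notin E$. For small $\tau\ne0$, the model with regression function $m_0+\tau\varphi$ is regular, and its minimizer $z_\tau$ is close to $z_0$. Hence $L_1^{z_\tau}\varphi\notin E$, whereas $L_1^{z_\tau}m_0\in E$. This model has the required property, and we may use it as the center after halving $\delta$.

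*Perturbations.* Put $\mathbf c^z=(L_l^zm_0)_{l\le d}$. Choose a closed cube $Q\subset O$ on which $L_1^{z_0}m_0$ has no zero. Take a nonzero $\psi\in C_c^\infty((0,1)^d)$ whose moments of order at most $\lceil2s+2t\rceil$ vanish. For large $N$ and signs $\omega_j=\pm1$, set

$$\Psi_\omega(x)=\sum_j\omega_j\psi(Nx-j),\qquad m_\omega=m_0+\eta N^{-s}\Psi_\omega,\qquad f_\omega=f_0+\eta N^{-t}\Psi_\omega.$$

The sum is over $j\in\mathbb Z^d$ with $(j+[0,1]^d)/N\subset Q$. For a small fixed $\eta>0$, these perturbations stay in $\mathcal N_\delta$. The constants $C$ below do not depend on $\eta$ or $\omega$.

Taylor expansion on each cell gives, for every fixed smooth $w$,

$$\int w\Psi_\omega=O(N^{-2s-2t}).\tag{3.4}$$

Differentiation gives, uniformly in $x$, $\omega$ and bounded $z$,

$$B^z(m_\omega-m_0,f_0)=\eta N^{-a}\Big\{\sum_j\omega_j(L^z\psi)(Nx-j)+O(N^{-1})\Big\},\tag{3.5}$$

$$\nabla\log(f_\omega/f_0)=\eta N^{-b}\Big\{f_0^{-1}\sum_j\omega_j(\nabla\psi)(Nx-j)+O(N^{-1})\Big\}.\tag{3.6}$$

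*Case 1: the exponent $1/2$.* Replace $m_0$ by $(1+\eta n^{-1/2})m_0$. This multiplies $\theta$ by $(1+\eta n^{-1/2})^2$ and leaves $V$ unchanged. The Kullback–Leibler divergence between the sample laws is at most $C\eta^2$. Apply (3.3) and Pinsker's inequality.

*Case 2: the exponent $4a/(4s+d)$.* Compare $P_0$ with the models $(m_\omega,f_0)$, taking $N=n^{2/(4s+d)}$. The value of $V$ is unchanged. The change in $\theta(z_0)$ has a part linear in $m_\omega-m_0$, which is $O(N^{-2s})$ by integration by parts and (3.4). Its quadratic part is at least $c\eta^2N^{-2a}$ by (3.5). By (3.3), the minimizers are separated by order $N^{-2a}$.

Let $\Lambda_\omega$ be the likelihood ratio of one observation with respect to $P_0$. The bumps have disjoint supports, so

$$E_0\Lambda_\omega\Lambda_{\omega'}=\int f_0\exp\Big\{\frac{\eta^2N^{-2s}\Psi_\omega\Psi_{\omega'}}{\sigma_0^2}\Big\}\le1+\sum_j\omega_j\omega_j'\kappa_j+C\eta^4N^{-4s},$$

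where $0\le\kappa_j\le C\eta^2N^{-2s-d}$. Raise this to the power $n$, average over the signs, and use $\cosh y\le e^{y^2/2}$. The chi-squared divergence of the mixture satisfies

$$1+\chi^2\le\exp\{C\eta^4(n^2N^{-4s-d}+nN^{-4s})\}\le e^{2C\eta^4},$$

where the last step uses $s\ge d/4$. A small $\eta$ gives the required total variation bound.

*Case 3: the exponent $4b/(4t+d)$.* Compare $P_0$ with the models $(m_0,f_\omega)$, taking $N=n^{2/(4t+d)}$. The change in $B^{z_0}$ is $\mathbf c^{z_0}\cdot\nabla\log(f_\omega/f_0)$. Its square has $v$-weighted integral at least $c\eta^2N^{-2b}$. This follows from (3.6), because $\mathbf c^{z_0}$ has no zero on $Q$ and $\|y\cdot\nabla\psi\|_{L^2}\ge c\|y\|$ for all $y\in\mathbb R^d$.

The cross term in $\theta(z_0)$ is $O(N^{-2t})$. Indeed, we may integrate by parts, write $\log(f_\omega/f_0)=(f_\omega-f_0)/f_0+O(N^{-2t})$, and apply (3.4). Expanding $1/f_\omega$ shows likewise that $V$ changes by $O(N^{-2t})$. Since $t>b$, the separation has order at least $N^{-2b}$.

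Now $E_0\Lambda_\omega\Lambda_{\omega'}=1+\sum_j\omega_j\omega'_j\kappa_j$, with $0\le\kappa_j\le C\eta^2N^{-2t-d}$. As before, $1+\chi^2\le e^{C\eta^4}$.

*Case 4: the exponent $(a+b)/(2s)$.* Put $y^z=\int_Q\mathbf c^zv/f_0$. The first coordinate of $y^{z_0}$ is nonzero. Therefore

$$\phi=(L^{z_0})^*(y^{z_0}\cdot\nabla\psi)\ne0,$$

where $*$ denotes the formal adjoint. The function $\phi$ inherits the vanishing moments of $\psi$. Take $N=n^{1/(2s)}$ and consider the two models $P_\pm=(m_\pm,f)$ with

$$f=f_0+\eta N^{-t}\sum_j\psi(Nx-j),\qquad m_\pm=m_0\pm g,\qquad g=\eta N^{-s}\sum_j\phi(Nx-j).\tag{3.7}$$

They share $f$ and $V$. Their sample laws have Kullback–Leibler divergence at most $Cn\eta^2N^{-2s}=C\eta^2$. Since $B^z$ is linear in $m$,

$$\theta_+(z)-\theta_-(z)=4\int B^z(m_0,f)\,B^z(g,f)\,v.$$

Here

$$B^z(m_0,f)=B^z(m_0,f_0)+\mathbf c^z\cdot\nabla\log(f/f_0),\qquad B^z(g,f)=B^z(g,f_0)+O(N^{-a-b-1}).$$

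Relations (3.4) and (3.5) also hold with $\phi$ in place of $\psi$. By the first, $\int B^z(m_0,f_0)B^z(g,f_0)v=o(N^{-a-b})$. The second, together with (3.6) and a Riemann sum, evaluates the remaining term. We obtain, uniformly for bounded $z$,

$$\theta_+(z)-\theta_-(z)=4\eta^2N^{-a-b}\Big\{\int(y^z\cdot\nabla\psi)\,L^z\phi+o(1)\Big\}.\tag{3.8}$$

The integral is continuous in $z$ and equals $\|\phi\|_{L^2}^2>0$ at $z_0$. Since $z_{P_\pm}\to z_0$, (3.3) gives separation of order $N^{-a-b}=n^{-(a+b)/(2s)}$. Revealing $f$ does not help to distinguish $P_+$ from $P_-$, which also proves the last assertion. ∎

### 3.3. The Matching Upper Bound

**Theorem 2.** *Under Assumption 1, there is a selector $\hat{\mathbf h}$, depending on $s,t,R$, with the following property. For every compact $\mathcal K\subset\mathcal R$ there is $C$ such that, for all $A>0$,*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(s,t,R):\,\vartheta_P\in\mathcal K}P\{\ell(\hat{\mathbf h},\mathbf h^o)>An^{-\rho}\}\le\frac C{A^2}.$$

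We prove this in the Appendix. Theorems 1 and 2 match without logarithmic factors, including where two exponents in (1.1) coincide. The next result does not need Assumption 1(d).

**Corollary 1.** *Under Assumption 1(a)–(c), a selector with $\ell(\hat{\mathbf h},\mathbf h^o)=O_p(n^{-1/2})$ uniformly over $\mathcal N_\delta(s,t)$ exists if and only if*

$$s\ge2p+4+d/4\qquad\text{and}\qquad t\ge\max\{p+3,\ 2+d/4\}.\tag{3.9}$$

*Proof.* Condition (3.9) is equivalent to $\rho=1/2$ and implies Assumption 1(d), so Theorem 2 gives sufficiency. If (3.9) fails, it also fails for $s'=\max(s,d/4)$ and $t'=\max(t,d/4)$. Apply Theorem 1 to a neighborhood $\mathcal N_{\delta'}(s',t')\subset\mathcal N_\delta(s,t)$. ∎

Thus the design threshold is exactly three derivatives for the local constant estimator when $d\le4$, and exactly four for the local linear slopes when $d\le8$.

It is useful to compare the fit of order $p+1$. Its leading bias for the same derivative is given by (3.1) with the terms in $\log f$ deleted. The proof of Theorem 2 then yields the exponent $\min\{1/2,\,4a/(4s+d)\}$. The last two exponents in (1.1) are therefore a cost of choosing $p-|k|$ even.

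## 4. THE BANDWIDTH MINIMIZING THE EXACT CONDITIONAL RISK

One might suspect that the threshold $p+3$ comes from replacing the risk by its leading terms. To examine this, fix a closed cube $Z$ with $z_0$ in its interior. Let $\mathbf h^*$ be a measurable choice of minimizer of

$$\int E\big[\{\hat m_k(x)-m_k(x)\}^2\mid X_1,\dots,X_n\big]\,v(x)\,dx\tag{4.1}$$

over $h_l=h_ne^{z_l}$, $z\in Z$. Define it arbitrarily if a fit is undefined or no minimizer exists.

**Theorem 3.** *Suppose that Assumption 1(a)–(c) holds, $K_1\in C_c^\infty(\mathbb R)$, and $s>(t+1)(2p+4+d)$. There is $c>0$ such that, even for selectors that are given $f$,*

$$\liminf_{n\to\infty}\ \inf_{\hat{\mathbf h}}\ \sup_{P\in\mathcal N_\delta(s,t)}P\{\ell(\hat{\mathbf h},\mathbf h^*)\ge cn^{-(s+t-p-3)/(2s)}\}\ge\frac14.$$

The proof is given in the Appendix. A neighborhood with smaller $s$ contains one with larger $s$. For these kernels, uniform root-$n$ estimation of $\mathbf h^*$ is therefore impossible for every $s>p+2$ when $1<t<p+3$.

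## 5. CONCLUDING REMARKS

The design term in the bias formula of GLY limits how well the optimal bandwidth can be learned. Under Assumption 1 and regularity of the minimizer, the limit is exactly $n^{-\rho}$. The requirement of $p+3$ design derivatives for root-$n$ selection remains when $f$ is known, because a rough design makes the bandwidth sensitive to undetectable changes in $m$.

Several questions remain. We have not determined the exact rate when $\min(s,t)<d/4$, and for $\mathbf h^*$ we have proved only a lower bound. Our selector uses the smoothness indices and several sample splits, so it serves to establish the rate and would need further work for practical use.

## 6. APPENDIX: PROOFS OF THEOREM 2 AND THEOREM 3

### 6.1. Proof of Theorem 2

We regard functions with compact support in $(0,1)^d$ as functions on the torus $\mathbb T^d$. Let $\Delta_j$, $j\ge0$, be the usual smooth, self-adjoint Littlewood–Paley multipliers. They sum to the identity and retain only frequencies of length in $[2^{j-1},2^{j+1}]$, or in $[0,2]$ when $j=0$. Put $S_J=\sum_{j\le J}\Delta_j$.

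We use two standard facts: the kernels of $S_J$ are bounded in $L^1$, and $\|\Delta_ju\|_\infty\le C2^{-j\tau}\|u\|_{C^\tau}$ for $\tau>0$. Bounds in the Sobolev spaces $H^i$ follow from Parseval's identity.

The sample is split into a fixed number of parts of size comparable to $n$. Each occurrence of an estimate below uses fresh parts. Call a function $u=u_P$ *weakly estimable* if the data provide a random signed measure $\hat u$ with

$$E\langle\hat u-u,\phi\rangle^2\le Cn^{-1}\|\phi\|_{L^2}^2\tag{6.1}$$

for all continuous $\phi$, uniformly over $\mathcal P(s,t,R)$.

**Lemma 2.** *Under Assumption 1, the functions $\chi m$, $\chi\log f$ and $\chi\sigma^2/f$ are weakly estimable for every $\chi\in C_c^\infty((0,1)^d)$.*

*Proof.* Put $\tau=d/4$. Let $\mathcal A$ be the vector space of weakly estimable functions that are uniformly bounded in $C^\tau$. It contains all known functions in $C^\tau$. It also contains $\chi f$, $\chi mf$ and $\chi(m^2+\sigma^2)f$, which are estimated by averages of $\chi(X_i)Y_i^j\delta_{X_i}$ for $j=0,1,2$.

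*Products.* Let $u,w\in\mathcal A$ have independent estimates with errors $\xi=\hat u-u$ and $\xi'=\hat w-w$. Take $S=S_J$ with $2^J\asymp n^{1/d}$, and estimate $uw$ by

$$T(\hat u,\hat w)=(S\hat u)\hat w+(S\hat w)\hat u-(S\hat u)(S\hat w).$$

We expand this bilinear expression. First,

$$\|T(u,w)-uw\|_\infty=\|(u-Su)(w-Sw)\|_\infty\le C2^{-2J\tau}\le Cn^{-1/2}.$$

Next, $\langle T(\xi,w),\phi\rangle=\langle\xi,\,S(\phi w)+\phi Sw-S(\phi Sw)\rangle$. The test function has $L^2$ norm at most $C\|\phi\|_{L^2}$, so (6.1) applies. The term $T(u,\xi')$ is symmetric.

Finally, (6.1) gives $E\{S\xi(x)\}^2\le C2^{Jd}/n\le C$. Conditioning on $\xi$ yields

$$E\langle\xi',\phi S\xi\rangle^2+E\langle\xi',S(\phi S\xi)\rangle^2\le Cn^{-1}E\|\phi S\xi\|_{L^2}^2\le Cn^{-1}\|\phi\|_{L^2}^2.$$

The remaining part of $T(\xi,\xi')$ is symmetric to the first of these terms. Hence $uw\in\mathcal A$.

*Smooth functions of the density.* Choose $\chi_1\in C_c^\infty((0,1)^d)$ with values in $[0,1]$ and equal to one on the support of $\chi$. Then $u=\chi_1f+1-\chi_1$ belongs to $\mathcal A$, and $u\ge1/R$. Let $\hat u$ be its empirical estimate, and form the pilot $\tilde u=S_{J'}\hat u$ with $2^{J'}\asymp n^\kappa$.

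By Hoeffding's inequality, with probability $1-O(n^{-1})$ all the retained Fourier coefficients of $\hat u-u$ have modulus at most $n^{-1/3}$. For small fixed $\kappa>0$, this implies

$$\|\tilde u\|_{C^\tau}\le C_1,\qquad\|\tilde u-u\|_\infty\le Cn^{-\kappa\tau}.$$

Replace $\tilde u$ by $1$ whenever $\|\tilde u\|_{C^\tau}>C_1$ or $\min\tilde u<1/(2R)$.

Let $F$ be smooth on $(0,\infty)$, and fix an integer $I\ge1/(2\kappa\tau)$. Conditionally on the pilot, the Taylor polynomial $\sum_{i<I}F^{(i)}(\tilde u)(u-\tilde u)^i/i!$ belongs to $\mathcal A$ by the product rule, with nonrandom constants. Its uniform distance from $F(u)$ has mean square $O(n^{-1})$. Therefore $F(u)\in\mathcal A$.

The lemma now follows from $\chi\log f=\chi\log u$, from $\chi m=(\chi mf)u^{-1}$, and from

$$\chi\sigma^2/f=\{\chi(m^2+\sigma^2)f\}u^{-2}-(\chi mf)(\chi_1mf)u^{-3}.\qquad∎$$

**Lemma 3.** *Let $2\le\nu\le4$. For $i=1,\dots,\nu$, let $U_i$ be bounded in $C^{a_i}(\mathbb T^d)$, where $a_i>0$. Suppose that there are independent estimates $\hat U_i$ and integers $q_i\ge0$ such that*

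$$E\langle\hat U_i-U_i,\phi\rangle^2\le Cn^{-1}\|\phi\|_{H^{q_i}}^2\tag{6.2}$$

*for all smooth $\phi$. Put $s_i=a_i+q_i$, and suppose that*

$$0<\rho\le\tfrac12,\qquad\rho(s_i+d/4)\le a_i,\qquad2\rho s_i\le a_i+a_{i'}\quad(i\ne i').\tag{6.3}$$

*Then $\int\prod_iU_i$ can be estimated with root mean squared error $O(n^{-\rho})$.*

*Proof.* Expand the integral into blocks $\int\prod_i\Delta_{j_i}U_i$, each bounded by $C2^{-\sum a_ij_i}$. Partition the indices according to their ordering, breaking ties in a fixed way. After relabeling, it suffices to treat a part on which $j_1\ge\dots\ge j_\nu$.

The Fourier supports force a block to vanish unless $j_1\le j_2+3$. We discard the vanishing blocks. In all remaining bounds, $j_1$ may be replaced by $j_2$ at the cost of a constant. Put

$$y=(j_2,j_2,j_3,\dots,j_\nu)/\log_2n.$$

For a small $\eta\in(0,1)$ to be chosen, retain a block if

$$(a_1+a_2)y_2+(1-\eta)\sum_{i\ge3}a_iy_i\le\rho.\tag{6.4}$$

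The estimator is the sum of the retained blocks, with $\hat U_i$ in place of $U_i$.

*Truncation error.* Fix $j_3,\dots,j_\nu$. The omitted blocks are bounded by a geometric series in $j_2$, with sum at most $Cn^{-\rho}2^{-\eta\sum_{i\ge3}a_ij_i}$. Summing over the other indices gives $O(n^{-\rho})$.

*Stochastic error of one block.* Write $\xi_i=\hat U_i-U_i$. The error is a sum, over nonempty $S\subset\{1,\dots,\nu\}$, of terms

$$\int\prod_{i\in S}\Delta_{j_i}\xi_i\prod_{i\notin S}\Delta_{j_i}U_i.$$

By (6.2),

$$E\langle\Delta_j\xi_i,\phi\rangle^2\le Cn^{-1}2^{2q_ij}\|\phi\|_{L^2}^2,\qquad E\{\Delta_j\xi_i(x)\}^2\le Cn^{-1}2^{(2q_i+d)j}.$$

Apply the first inequality to $i=\min S$, conditionally on the other errors. Then apply the second, with independence, to the rest of $S$. The term has root mean square at most $Cn^{F_S(y)}$, where

$$F_S(y)=-\sum_ia_iy_i+\sum_{i\in S}\Big\{\Big(s_i+\frac d2\Big)y_i-\frac12\Big\}-\frac d2\,y_{\min S}.$$

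*Bounds at the vertices.* The function $F_S$ is affine on the simplex defined by $y_1=y_2\ge\dots\ge y_\nu\ge0$ and (6.4). The vertices of this simplex are $0$ and $y^{(I)}$, $2\le I\le\nu$, where $y^{(I)}$ has its first $I$ coordinates equal and the others zero. Clearly $F_S(0)=-|S|/2\le-\rho$.

First take $\eta=0$, so that the nonzero coordinates of $y^{(I)}$ equal $\rho/(a_1+\dots+a_I)$. Let $S'=S\cap\{1,\dots,I\}$ and $w=|S'|$. If $w=0$, then $F_S(y^{(I)})<-\rho$. Otherwise,

$$F_S(y^{(I)})+\rho\le\frac{\rho\{\sum_{i\in S'}s_i+(w-1)d/2\}}{a_1+\dots+a_I}-\frac w2.\tag{6.5}$$

For $w=1$, the last condition in (6.3) makes the right side nonpositive, and negative if $I\ge3$. For $w\ge2$, the inequality $4(w-1)\le w^2$ gives

$$\rho\Big\{\sum_{i\in S'}s_i+\frac{(w-1)d}2\Big\}\le\frac w2\sum_{i\in S'}\rho\Big(s_i+\frac d4\Big)\le\frac w2\sum_{i\in S'}a_i.$$

The first inequality here is strict when $w\ge3$. So the right side of (6.5) is again nonpositive, and negative if $I\ge3$.

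The vertices $0$ and $y^{(2)}$ do not depend on $\eta$. We can therefore fix $\eta>0$ so that $F_S\le-\rho$ at these two vertices and $F_S<-\rho$ at the others, for every $S$.

*Summation.* Suppose that $F_S=-\rho$ at no more than one vertex. Then $F_S(y)\le-\rho-c\|y-y^*\|$ on the simplex, for some vertex $y^*$. The bounds $Cn^{F_S(y)}$ decay geometrically in the indices away from $y^*\log_2n$, and their sum is $O(n^{-\rho})$.

It remains to treat equality at both $0$ and $y^{(2)}$. This forces $\rho=1/2$, $S=\{i\}$ and $q_i=a_{i'}$, where $\{i,i'\}=\{1,2\}$. Since $a_{i'}$ is then an integer, our Hölder convention implies that $U_{i'}$ is bounded in $H^{q_i}$.

Fix $j_3,\dots,j_\nu$ and $j_1-j_2$, and put $W=\prod_{l\ge3}\Delta_{j_l}U_l$. The retained terms add up to $\langle\xi_i,\sum\Delta_{j_i}(W\Delta_{j_{i'}}U_{i'})\rangle$. By (6.2) and the bounded overlap of the Fourier supports, its mean square is at most

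$$Cn^{-1}\|W\|_\infty^2\sum_j2^{2q_ij}\|\Delta_jU_{i'}\|_{L^2}^2\le Cn^{-1}\|W\|_\infty^2.$$

The norms $\|W\|_\infty$ are summable over $j_3,\dots,j_\nu$, so this case also contributes $O(n^{-\rho})$. ∎

*Proof of Theorem 2.* Choose $\chi$ equal to one near the support of $v$. By Lemma 2, $V=\lambda\langle\chi\sigma^2/f,v\rangle$ can be estimated with mean squared error $O(n^{-1})$.

By (3.1), each entry of $\Theta$ is a linear combination of integrals of $v$ times two, three or four factors. Each factor is a derivative of $\chi m$ of order $q$ or $q-1$, or a first derivative of $\chi\log f$. Absorb $v$ into one factor. Lemma 2 and integration by parts provide independent estimates satisfying (6.2), with

$$(a_i,q_i,s_i)\in\{(a,q,s),\ (a+1,q-1,s),\ (b,1,t)\}.$$

We check (6.3). Definition (1.1) gives $\rho(s+d/4)\le a$, $\rho(t+d/4)\le b$ and $2\rho s\le a+b$. In particular, $2\rho s\le2a$ and $2\rho t\le2b$. Since $\rho\le1/2$ and $s>2$, we also have

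$$2\rho t=2\rho b+2\rho\le b+\rho s\le a+b.$$

Lemma 3 therefore gives an estimator $\hat\vartheta$, with $\hat\Theta$ symmetric, such that $E\|\hat\vartheta-\vartheta\|^2\le Cn^{-2\rho}$.

Put $\hat z=z(\hat\vartheta)$ if $\hat\vartheta\in\mathcal R$, and $\hat z=0$ otherwise. Set $\hat h_l=h_ne^{\hat z_l}$. The map $z(\cdot)$ is Lipschitz on a compact neighborhood of $\mathcal K$, so Chebyshev's inequality completes the proof. ∎

### 6.2. Proof of Theorem 3

*Proof.* Use the models (3.7), whose construction did not need Assumption 1(d). Write $h=h_n$ and $g=\eta N^{-a}g_N$. Then $\|g_N\|_{C^q}+\|f\|_{C^1}\le C$ and $\|g_N\|_{C^{q+1}}+\|f\|_{C^2}\le CN$. The condition on $s$ gives

$$N^{b+2}h^{1/2}\to0.\tag{6.6}$$

Let $H=\operatorname{diag}(he^{z_l})$ and $u_i=H^{-1}(X_i-x)$. Bernstein's inequality on a grid of polynomial size, together with the smoothness of $K$, gives a design event $E_n$ with probability tending to one. On $E_n$, uniformly for $x\in\operatorname{supp}v$ and $z\in Z$, each window contains $O(nh^d)$ points, and

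$$\frac1{n\det H}\sum_iu_i^\alpha K(u_i)^j=\int u^\alpha K(u)^j\{f(x)+\nabla f(x)\cdot Hu\}\,du+O(Nh^2)\tag{6.7}$$

for $|\alpha|\le2p+2$ and $j=1,2$. Indeed, the Taylor remainder of $f$ is $O(Nh^2)$, and the sampling error is of order $\{\log n/(nh^d)\}^{1/2}=h^q\sqrt{\log n}=O(Nh^2)$. We work on $E_n$, where the normalized design matrix has a bounded inverse.

Let $\tilde B^z(\mu)$ be $(-1)^{r+1}h^{-2r}$ times the exact conditional bias of $\hat m_k$ when the regression function is $\mu$. It is linear in $\mu$. Expand $\mu$ to order $q$ in the normal equations, insert (6.7), and invert the design matrix to first order in $h$. The term of order $h^{p+1}$ vanishes in component $k$ by parity, and the terms of order $h^q$ are those of Lemma 1. Hence

$$|\tilde B^z(\mu)-B^z(\mu,f)|\le CNh\|\mu\|_{C^{q+1}}.$$

For $\mu=m_0$ or $\mu=g_N$, this difference is $O(N^2h)$.

We also need its derivatives in $z$. The entries of the normalized normal equations have bounded $z$-derivatives of every fixed order, by the window counts. So all $z$-derivatives of the difference are $O(h^{-q})$. Apply the interpolation inequality

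$$\|w\|_{C^2(Z)}\le C\|w\|_\infty^{1-2/I}\|w\|_{C^I(Z)}^{2/I}$$

with $I=4(q+1)$. It gives, uniformly in $x$,

$$\|\tilde B^z(\mu)-B^z(\mu,f)\|_{C^2(Z)}\le CN^2h^{1/2},\qquad\mu\in\{m_0,g_N\}.\tag{6.8}$$

Let $G_\pm^*(z)$ be $h^{-4r}$ times the criterion (4.1) under $P_\pm$. The two criteria have the same variance part. This part has bounded $z$-derivatives, and by (6.7) it converges uniformly to $V_{P_0}e^{-(\mathbf 1+2k)\cdot z}$. Together with (6.8), this shows that $G_\pm^*$ have bounded second derivatives and converge uniformly on $Z$ to the criterion $G$ of $P_0$. Their minimizers $z_\pm^*$ therefore tend to $z_0$, uniformly on $E_n$, and are stationary points for large $n$.

By linearity of the conditional bias,

$$G_+^*(z)-G_-^*(z)=4\eta N^{-a}\int\tilde B^z(m_0)\tilde B^z(g_N)\,v.$$

Put $\partial=\sum_l\partial/\partial z_l$. Since $\partial\theta=4r\theta$, (6.8) implies

$$\partial(G_+^*-G_-^*)(z)=4r\{\theta_+(z)-\theta_-(z)\}+O(N^{2-a}h^{1/2}).$$

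At $z=z_+^*$, the right side is at least $cN^{-a-b}$, by (3.8) and (6.6). By stationarity, the left side equals $\partial G_-^*(z_-^*)-\partial G_-^*(z_+^*)$, which is $O(\|z_+^*-z_-^*\|)$. Thus $\|z_+^*-z_-^*\|\ge cN^{-a-b}$ on $E_n$.

Both $z_+^*$ and $z_-^*$ are functions of the design alone, and the two sample laws are within total variation $1/4$. For any selector, the probabilities under $P_+$ and $P_-$ of an error at least $cN^{-a-b}/2$ therefore sum to at least $3/4-P(E_n^c)$. This proves the theorem. ∎
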